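\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{notation}{Notation}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\dbar}{\bar\partial}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Which Gaussians belong to a Gaussian Reproducing Kernel Hilbert Space?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Minh \cite{Minh12} showed that, on a set with interior points, the Gaussian RKHS
contains $\exp(-\mu|x-c|^2/\sigma^2)$ exactly for $0<\mu<2$. We find all the sets of
positive exponents that occur when this hypothesis is dropped. On the line they are
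$(0,2)$ and $(0,\infty)$. In every higher dimension they are all the $F_\sigma$ sets
containing $(0,2)$, and the exponents $\mu>2$ can be prescribed even on a strictly
convex real-analytic hypersurface.
\end{abstract}

\maketitle

\section{Main Results}

\begin{notation}
Fix $\sigma>0$ and $c\in\R^n$. Let $K(x,t)=K_t(x)=\exp(-|x-t|^2/\sigma^2)$, and let
$\HH_K(X)$ be the RKHS of $K$ on a non-empty set $X\subset\R^n$. We write $\|f\|_X$
for the norm of $f|_X$, with $\|f\|_X=\infty$ if $f|_X\notin\HH_K(X)$. Put
\[
g_\mu(x)=\exp\Big(-\frac{\mu|x-c|^2}{\sigma^2}\Big),\qquad
M(X)=\{\mu\in\R:\|g_\mu\|_X<\infty\}.
\]
We call $X$ a uniqueness set if no non-zero element of $\HH_K(\R^n)$ vanishes on it.
\end{notation}

For $X$ with non-empty interior, two facts are proved in \cite{Minh12}, extending
\cite{SHS,Minh10}. First, for each $a\in\R^n$ the functions
\[
\phi_{\alpha,a}(x)=\sqrt{(2/\sigma^2)^{|\alpha|}/\alpha!}\;(x-a)^\alpha K_a(x)
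\]
form an orthonormal basis of $\HH_K(X)$. Second, $M(X)=(0,2)$, and
$\|g_\mu\|_X^2=[\mu(2-\mu)]^{-n/2}$ on this interval. By the Restriction Theorem
\cite{Aronszajn}, the first fact holds precisely for uniqueness sets, and
$M(X)\supset(0,2)$ for every $X$. We determine how much more of the second fact
survives. On the line it is equivalent to the first, and when it fails, it fails for
all $\mu\ge2$ at once.

\begin{theorem}\label{th:line}
Let $X\subset\R$.
\begin{enumerate}
\item If $X$ is finite, then $M(X)=\R$.
\item If $X$ is infinite and is not a uniqueness set, then $M(X)=(0,\infty)$.
\item If $X$ is a uniqueness set, then $M(X)=(0,2)$.
\end{enumerate}
\end{theorem}

In higher dimensions this rigidity disappears completely. Recall that an $F_\sigma$
set is a countable union of closed sets.

\begin{theorem}\label{th:all}
Let $n\ge2$ and $M\subset\R$. There is an unbounded set $X\subset\R^n$ with $M(X)=M$
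if and only if $M$ is an $F_\sigma$ set and $(0,2)\subset M\subset(0,\infty)$. One may
take for $X$ a sequence tending to infinity. The same sets $M$, and no others, occur
as $M(X)\cap(0,\infty)$ for arbitrary $X\subset\R^n$.
\end{theorem}

Regularity of $X$ does not restore it. On a sphere centered at $c$ all the $g_\mu$ are
constant, so that $M(X)=\R$. Arbitrarily near such a sphere we have the following.

\begin{theorem}\label{th:convex}
Let $n\ge2$, let $J$ be $(2,\infty)$ or $(-\infty,0)$, and let $E\subset J$ be any
$F_\sigma$ set. Every sphere centered at $c$ is a $C^\infty$ limit of compact, strictly
convex, real-analytic hypersurfaces $X$ with $M(X)\cap J=E$.
\end{theorem}

For instance, there is an analytic oval in the plane whose RKHS contains $g_\mu$,
$\mu>2$, exactly when $\mu$ is rational. The equivalence between the two facts from
\cite{Minh12} is also special to the line.

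\begin{example}\label{ex}
Let $n\ge2$, $c=0$, $\sigma^2=2$ and $X=\{x:x_1=g_3(x)\}$. Then $X$ is a uniqueness
set, so every family $\{\phi_{\alpha,a}\}_\alpha$ is an orthonormal basis of
$\HH_K(X)$. Nevertheless $4\in M(X)$.
\end{example}

Later non-inclusion theorems for analytic kernels \cite{DZ,Karvonen} concern
polynomials. They assume that $X$ has interior points, or that it is unbounded, in
which case decay at infinity suffices. Work on the Fock space, which is isometric to
the complexification of $\HH_K(\R^n)$, gives criteria for uniqueness \cite{HY} and for
the extension of all square-integrable data from a hypersurface \cite{OSV}. We know of
no earlier description of the sets $M(X)$. The nearest analogues of Theorem
\ref{th:line} are the results of Clarkson and Erd\H{o}s \cite{CE} on incomplete
M\"untz systems and of Zalik \cite{Zalik} on incomplete systems of translates in
$L^2(\R)$. There too, incompleteness alone forces strong regularity of the closed span.

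\begin{remark}
Theorems \ref{th:line} and \ref{th:all} settle the case $\mu>0$ in all dimensions.
Theorem \ref{th:convex} prescribes $M(X)$ on one open half-line at a time. For bounded
$X$ and $n\ge2$ we do not determine which subsets of $(-\infty,0]$ and $[2,\infty)$ can
occur together.
\end{remark}

\section{Proofs of Main Results}

After a translation and a dilation, $c=0$ and $\sigma^2=2$. We allow complex scalars,
which does not change the norm of a real function, and write $z=x+iy$. By \cite{SHS},
$\HH_K(\R^n)$ is then the space $\HH$ of entire functions on $\C^n$ with
\[
\|f\|^2=\pi^{-n}\int_{\C^n}|f|^2e^{-2|y|^2}
=\pi^{-n}\int_{\C^n}|f/g_1|^2e^{-|z|^2}<\infty .
\]
For $f\in\HH$, the function $|f(z)|e^{-|y|^2}$ is at most $\|f\|$ and tends to $0$ at
infinity. In particular $M(X)\subset(0,\infty)$ if $X$ is unbounded. The Restriction
Theorem and duality give
\begin{equation}\label{eq:dual}
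\|g\|_X=\min_{f|_X=g|_X}\|f\|
=\sup\Big\{\Big|\sum a_ig(x_i)\Big|:\ x_i\in X,\ \Big\|\sum a_iK_{x_i}\Big\|\le1\Big\},
\end{equation}
where the sums are finite. Hence, if $\mu_j\to\mu$ and every point of $X$ is a limit of
points $x_j\in X_j$, then
\begin{equation}\label{eq:lsc}
\|g_\mu\|_X\le\liminf_j\|g_{\mu_j}\|_{X_j}.
\end{equation}
Taking $X_j=X$ shows that $M(X)$ is always an $F_\sigma$ set.

\subsection{Subsets of the Line}
Here $n=1$. For $\mu\ge2$, the function $g_\mu$ fails to lie in $\HH$ only because of
its size in a region around the imaginary axis. We cut this region off along a level
set of an entire function, and repair the cut-off by solving a $\dbar$-equation, as is
customary in interpolation theory (see, e.g., \cite{BO}). The first lemma uses the
classical Phragm\'en--Lindel\"of argument for Hardy's theorem \cite{Hardy}.

\begin{lemma}\label{le:PL}
Let $0\ne f\in\HH$, and suppose that $G=f/g_2$ is polynomially bounded on $[0,\infty)$.
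Then $G$ is bounded in the half-plane $x\ge0$, and for some $b>0$ the function
$e^{bx}G(x)$ is not polynomially bounded on $[0,\infty)$. The symmetric statement holds
for $(-\infty,0]$.
\end{lemma}

\begin{proof}
We have $|G(z)|\le\|f\|e^{x^2}$. Choose $k$ such that $G_1=G/(1+z)^k$ is bounded on
$[0,\infty)$. Then $G_1e^{i\eps z^2}$ is bounded, independently of $\eps>0$, on both
sides of the sector $0\le2\eps y\le x$. The opening is less than $\pi/2$, so the same
bound holds inside. Let $\eps\to0$, and argue likewise for $y\le0$. Thus $G$ is
polynomially bounded in $x\ge0$. Since $|G|\le\|f\|$ on $i\R$, we get $|G|\le\|f\|$ in
that half-plane.

If $e^{bz}G$ is polynomially bounded on $[0,\infty)$, the Phragm\'en--Lindel\"of
principle in the two quadrants, and then in the half-plane, gives $|e^{bz}G|\le\|f\|$
for $x\ge0$. This cannot hold for all $b$.
\end{proof}

For $\mu\ge2$ let $\Sigma=\{z:|g_\mu(z)|\ge e^{y^2}/(1+y^2)\}$. This set has the form
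$\{|x|\le x_0(y)\}$ with $x_0\ge0$, so it is connected. Since
$x^2\ge x_0^2+(|x|-x_0)^2$ outside $\Sigma$,
\begin{equation}\label{eq:out}
\int_{\C\setminus\Sigma}|g_\mu|^2e^{-2y^2}
\le\sqrt{\pi/\mu}\int_\R\frac{dy}{(1+y^2)^2}<\infty.
\end{equation}

\begin{lemma}\label{le:cut}
Let $\mu\ge2$ and let $f\in\HH$ be real on $\R$. Suppose that $G=f/g_\mu$ is
polynomially bounded on neither real half-axis. Then there is a smooth function
$\chi:\C\to[0,1]$ such that
\begin{enumerate}
\item $\chi=1$ on $\Sigma$, and $\chi(x)=0$ for real $x$ with $|x|$ large;
\item $|G|\ge2$ wherever $0<\chi<1$;
\item $\dbar\chi/G\in L^1(\C)\cap L^2(\C)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $T$ be the cubic Taylor polynomial of $G$ at $0$, and let $F=(G-T)/z^4$. On $\Sigma$
we have $|G|\le\|f\|(1+y^2)$, so $F$ is bounded there. Choose $b$ greater than the
supremum of $|F|$ on $\Sigma\cup\{|z|\le1\}$, and so large that
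\begin{equation}\label{eq:big}
|F(z)|\ge b\quad\Longrightarrow\quad |G(z)|\ge2|z|^4\ge2 .
\end{equation}
Let $\Omega$ be the component of $\{|F|<3b\}$ containing $\Sigma$.

Join $0$ to a real point $x\in\Omega$ by a path in $\Omega$. This path and its mirror
image form a closed curve on which $|F|<3b$. The curve has odd winding number about
each real point between $0$ and $x$ that it misses. By the maximum principle, $|F|<3b$
between $0$ and $x$. As $F$ is unbounded on both half-axes, $\Omega\cap\R$ is bounded.

Take a smooth $\beta:[0,\infty)\to[0,1]$ equal to $1$ on $[0,b]$ and to $0$ on
$[2b,\infty)$. Put $\chi=\beta(|F|)$ in $\Omega$ and $\chi=0$ elsewhere. Then $\chi$ is
smooth and satisfies (1) and (2). Since $\log|F|\le C(1+|z|^2)$ and $|F(0)|<b$, Jensen's
formula shows that $F$ takes each value $\zeta$ with $b\le|\zeta|\le2b$ at most $CR^2$
times in $|z|<R$, for $R\ge1$. The area formula gives
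\[
\int_{|z|<R}|\dbar\chi|^2\le C\int_{|z|<R,\ b\le|F|\le2b}|F'|^2\le CR^2 ,
\]
and hence also $\int_{|z|<R}|\dbar\chi|\le CR^2$. Summing over dyadic annuli and using
\eqref{eq:big}, we obtain (3).
\end{proof}

If $\psi\in L^1(\C)\cap L^2(\C)$ is smooth, then $v=\psi*\frac1{\pi z}$ is a smooth
solution of $\dbar v=\psi$. Splitting the kernel at $|z|=1$ shows that
$v\in L^2+L^\infty$. We always use this solution.

\begin{proof}[\textbf{Proof of Theorem \ref{th:line}}]
Part (1) holds because $K$ is strictly positive definite. If $X$ has a finite
accumulation point, the identity theorem shows that $X$ is a uniqueness set and that
$M(X)=M(\R)=(0,2)$. So let $X$ be infinite and locally finite. Then
$(0,2)\subset M(X)\subset(0,\infty)$.

\emph{Step 1: if $X$ is not a uniqueness set, then every $\mu\ge2$ lies in $M(X)$.}
Let $0\ne\varphi\in\HH$ be real on $\R$ and vanish on $X$. Dividing $\varphi$ by a
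suitable power of $z-x_0$, where $x_0\in X$, gives an element of $\HH$ whose restriction
to $X$ has support $\{x_0\}$. It is therefore enough to interpolate $g_\mu$ at all but
finitely many points of $X$.

If $\varphi/g_2$ is polynomially bounded on $[0,\infty)$, take $b$ from Lemma
\ref{le:PL} and replace $\varphi$ by $(1+e^{bz})\varphi/(z-x_0)$, where $x_0$ is a real
zero of $\varphi$. The new function is in $\HH$, because $|e^{bz}|\le1$ for $x\le0$ and
$|\varphi|e^{-y^2}\le Ce^{-x^2}$ for $x\ge0$. The replacement does not affect whether
$\varphi/g_2$ is polynomially bounded on $(-\infty,0]$. Treat that half-axis in the same
way. Now $\varphi$ vanishes at all but at most two points of $X$, and $\varphi/g_2$ is
polynomially bounded on neither half-axis. The same is then true of $G=\varphi/g_\mu$.

Take $\chi$ from Lemma \ref{le:cut}, solve $\dbar v=\dbar\chi/G$, and put
\[
f=(1-\chi)g_\mu+\varphi v .
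\]
Then $\dbar f=0$. By \eqref{eq:out}, and because $\varphi e^{-y^2}\in L^2\cap L^\infty$,
we have $f\in\HH$. Finally $f(x)=g_\mu(x)$ for $x\in X$ with $|x|$ large. This proves
part (2).

\emph{Step 2: if $X$ is not a uniqueness set, neither is its union with a finite set.}
Apply Step 1 to the translates of $X$. For each $a\in\R$ we get $f_a\in\HH$ such that
$\psi_a=g_2(\cdot-a)-f_a$ vanishes on $X$. The $\psi_a$ are linearly independent, since
$e^{-y^2}\psi_a(iy)=e^{-a^2+2iay}+o(1)$ as $y\to\infty$. Fix $x_0\in X$. As
$|g_2(z-a)|e^{-y^2}=e^{-(x-a)^2}$, the functions $\psi_a/(z-x_0)$ belong to $\HH$. They
span an infinite-dimensional space of functions vanishing on $X\setminus\{x_0\}$, so
finitely many further zeros can be imposed.

\emph{Step 3: if some $\mu\ge2$ lies in $M(X)$, then $X$ is not a uniqueness set.}
Let $f\in\HH$ be real on $\R$ and equal to $g_\mu$ on $X$. By Step 2 it suffices to find
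a non-zero element of $\HH$ vanishing at all but finitely many points of $X$. For
$\mu=2$ take $(f-g_2)/(z-x_0)$ with $x_0\in X$.

Let $\mu>2$ and $G=f/g_\mu$. If $G$ were polynomially bounded on a half-axis, then
$f/g_2$ would decay there faster than every exponential, contrary to Lemma \ref{le:PL}.
So Lemma \ref{le:cut} provides $\chi$. On $\{|G|>1\}$ let $L=\log(1-1/G)$ be the
principal branch, and define
\[
h=fe^{(1-\chi)L}\quad\text{on }\{|G|>1\},\qquad
h=f-(1-\chi)g_\mu\quad\text{on }\{|G|<2\}.
\]
On $\{|G|<2\}$ the function $\chi$ is locally constant with values $0$ and $1$. Hence
the two definitions agree, $h$ is smooth, and $\dbar h=-hL\,\dbar\chi$. Moreover
$|h|=|f|^\chi|f-g_\mu|^{1-\chi}\le(\|f\|+1)e^{y^2}$, because $|g_\mu|\le e^{y^2}$ outside
$\Sigma$.

Since $|L\,\dbar\chi|\le2|\dbar\chi/G|$, we can solve $\dbar v=L\,\dbar\chi$. Then
$\varphi=he^v$ is entire and non-zero, and it vanishes at all $x\in X$ with $|x|$ large.
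The averages of $|v|$ over discs of radius $1$ are bounded. The sub-mean value
inequality for $\log|\varphi|$ therefore gives $|\varphi|\le Ce^{y^2}$. Dividing out two
zeros of $\varphi$ produces the required element of $\HH$. This proves part (3).
\end{proof}

\subsection{Exponential Sums with a Single Peak}
The constructions for $n\ge2$ rest on spaces of exponential sums which detect one
prescribed exponent. For an entire function $u$ write $|u|_r=\max_{|\lambda|\le r}|u(\lambda)|$.

\begin{lemma}\label{le:peak}
Let $\lambda_0>1$, $0<\eta<\min(1,\lambda_0-1)$ and $U=(\lambda_0-\eta,\lambda_0+\eta)$.
There are $r\in(0,1)$, a compact neighborhood $B\subset U$ of $\lambda_0$, numbers
$\delta_m\to0$, and finite sets $S_m\subset\C$, invariant under conjugation and with
$\min_{s\in S_m}|s|\to\infty$, such that the spaces
$\EE_m=\operatorname{span}\{\lambda\mapsto e^{s\lambda}:s\in S_m\}$ have the following
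properties.
\begin{enumerate}
\item For all $u\in\EE_m$, all entire $\gamma$ and all $\lambda\in[0,\infty)\setminus U$,
\[
\Big|\int_0^\lambda u(\tau)\gamma(\tau)\,d\tau\Big|\le\delta_m\,\lambda\,|u|_r\,|\gamma|_\lambda .
\]
\item There are $u_m\in\EE_m$ with $|u_m|_{1/r}=1$ and $\min_B|u_m|\to\infty$.
\end{enumerate}
\end{lemma}

We use the following standard facts on weighted polynomials; see
\cite[Chapters I, III and Appendix B]{ST}. For $p_m$ one may take normalized weighted
Fekete polynomials.

\begin{theorem}[Weighted extremal function]\label{th:ST}
Let $D\subset\C$ be a closed Jordan domain with smooth boundary and let $q:D\to\R$ be
continuous. Let $V$ be the upper envelope of the subharmonic functions
$v\le\log^+|\xi|+O(1)$ on $\C$ with $v\le q$ on $D$. Then $V$ is continuous and
subharmonic, $V=\log^+|\xi|+O(1)$, and $V$ is harmonic outside $\{\xi\in D:V=q\}$. There
are polynomials $p_m$ of degree at most $m$ with $|p_m|\le e^{mV}$ and
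$\frac1m\log|p_m|\to V$ locally uniformly in $\C\setminus D$.
\end{theorem}

\begin{proof}[Proof of Lemma \ref{le:peak}]
Let $\xi(\lambda)=e^{i\pi\lambda/\lambda_0}$, and let $D$ be the image of the closed unit
disc. It misses $(-\infty,0]$, and each circle about $0$ that meets it does so in an arc
centered on the positive axis. For $a\ge0$ let $V_a$ be the function of Theorem
\ref{th:ST} for $q=-a\log|\xi|$. It is jointly continuous in $(a,\xi)$, since
$|V_a-V_{a'}|\le\pi|a-a'|/\lambda_0$.

\emph{Step 1: on the unit circle, $V_a$ attains its maximum only at $-1$.}
We use the usual reflection argument of symmetrization theory. Let $\xi\mapsto\xi^*$ be
the reflection in the line $e^{i\alpha}\R$, where $0<\alpha<\pi$, and let $H$ be the open
half-plane bounded by this line that contains $1$. If $\xi\in H$ and $\xi^*\in D$, then
$\xi\in D$. The function $d(\xi)=V_a(\xi^*)-V_a(\xi)$ is bounded and vanishes on
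$\partial H$. At a point $\xi\in H$ with $\xi^*\in D$ and $V_a(\xi^*)=q(\xi^*)$, we have
$d(\xi)=q(\xi)-V_a(\xi)\ge0$. Elsewhere in $H$ the function $d$ is superharmonic. By the
minimum principle, $d\ge0$ in $H$.

So the angular derivative of $V_a$, which is harmonic in the connected set
$\C\setminus D$, is non-negative in the upper half-plane. If it vanished at a point of
$\{\im\xi>0\}\setminus D$, it would vanish identically. Then $V_a$ would be radial and
harmonic near $0$, hence constant in $\C\setminus D$, which is false. Step 1 follows, as
$V_a(\bar\xi)=V_a(\xi)$.

\emph{Step 2: choice of the parameters.}
We have $V_0(-1)>0$. Also $V_a(-1)\to-\infty$ as $a\to\infty$, by comparison with the
Green function of a closed disc contained in $D\cap\{|\xi|>1\}$. Let $a_*>0$ be the first
zero of $a\mapsto V_a(-1)$. Put
\[
W_a(\lambda)=V_a(\xi(\lambda))+a\log|\xi(\lambda)| .
\]
Then $W_a\le0$ on the unit disc. By Step 1 and the maximum principle,
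$W_a\le W_a(\lambda_0)=V_a(-1)$ for $\im\lambda\ge0$, with equality only at the odd
multiples of $\lambda_0$. We remove the unwanted peaks by a small tilt.

Take $0<a<a_*$ close to $a_*$, and let $\eps=V_a(-1)/(2\lambda_0)>0$. We claim that, for
some $\kappa>0$,
\begin{equation}\label{eq:neg}
W_a(\lambda)+\eps(1-\re\lambda)\le-\kappa\quad\text{on }
\Pi=\{0\le\im\lambda\le1,\ \re\lambda\ge-1,\ |\lambda-\lambda_0|\ge\eta\}.
\end{equation}
Indeed, fix $\beta\in(2\lambda_0+1,3\lambda_0)$. For $\re\lambda\ge\beta$ the left side is
at most $\eps(2\lambda_0+1-\beta)<0$. On the compact set $\Pi\cap\{\re\lambda\le\beta\}$ it
tends uniformly to $W_{a_*}<0$ as $a\to a_*$. Now fix $a$ and define
\[
S_m=\{-\eps m\pm i\pi(am+k)/\lambda_0:\ k=0,\dots,m\}.
\]

\emph{Step 3: property (1).}
Split $u\in\EE_m$ as $u_++u_-$ according to the sign above. Then
\begin{equation}\label{eq:uplus}
u_+(\lambda)=e^{-\eps m\lambda}\,e^{i\pi am\lambda/\lambda_0}\,p(\xi(\lambda)),\qquad\deg p\le m .
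\end{equation}
By the definition of $V_a$,
\begin{equation}\label{eq:BW}
|u_+(\lambda)|\le|u_+|_1\exp\big(m[W_a(\lambda)+\eps(1-\re\lambda)]\big),\qquad\lambda\in\C .
\end{equation}
The same bound holds for $u_-$, with $\bar\lambda$ on the right. Let
$A=\max(|u_+|_1,|u_-|_1)$. By \eqref{eq:neg}, $|u_+|\le e^{-\kappa m}A$ on $\Pi$, and
$|u_-|\le e^{-\kappa m}A$ on the mirror image of $\Pi$. These two sets cover the closed
unit disc. At a point of the disc where one of $|u_\pm|$ equals $A$, the other is
therefore at most $e^{-\kappa m}A$. So $A\le2|u|_1$ for large $m$, and we discard the
remaining $m$.

Now \eqref{eq:BW} gives $|u|_2\le e^{Cm}|u|_1$. By the three circles theorem,
$|u|_1\le e^{\kappa m/2}|u|_r$ if $r<1$ is close enough to $1$, independently of $m$. Thus
$|u_+|\le2e^{-\kappa m/2}|u|_r$ on $\Pi$, and symmetrically for $u_-$. Integrate
$u_+\gamma$ along $[0,\lambda]$, replacing $U$ by the upper semicircle if
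$\lambda>\lambda_0$. Integrate $u_-\gamma$ along the mirror image of this path. Both
paths lie in $|\tau|\le\lambda$ and have length at most $2\lambda$. This gives (1) with
$\delta_m=8e^{-\kappa m/2}$.

\emph{Step 4: property (2).}
Let $u_m$ be \eqref{eq:uplus} with $p=p_m$ from Theorem \ref{th:ST}. Then
\[
\frac1m\log|u_m|_{1/r}\le\max_{|\lambda|\le1/r}W_a+\frac\eps r,
\]
and the limit of the right side as $r\to1$ is at most $\eps$. For real $\lambda$ near
$\lambda_0$, $\frac1m\log|u_m(\lambda)|$ tends uniformly to $W_a(\lambda)-\eps\lambda$. At
$\lambda_0$ this equals $\eps\lambda_0>\eps$. It remains to take $r$ close to $1$, to take
$B$ small, and to normalize $u_m$.
\end{proof}

We call a pair $(U,B)$ given by Lemma \ref{le:peak} a \emph{window}.

\begin{lemma}\label{le:cover}
Let $\Lambda\subset(1,\infty)$ be an $F_\sigma$ set. There is an infinite sequence of
windows $(U_j,B_j)$ such that each point of $\Lambda$ lies in only finitely many $U_j$, and
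each point of $(1,\infty)\setminus\Lambda$ lies in infinitely many $B_j$.
\end{lemma}

\begin{proof}
Write $\Lambda$ as an increasing union of compact sets $F_k$. Cover the non-empty open set
$O_k=(1,\infty)\setminus F_k$ by countably many compact intervals $I$, with open
neighborhoods $I'\subset O_k$ such that each point lies in finitely many $I'$. Cover each
$I$ by the sets $B$ of finitely many windows with $U\subset I'$. List the windows obtained
for all $k$ and $I$, with repetitions. A point of $\Lambda$ lies in finitely many $O_k$,
while a point of $(1,\infty)\setminus\Lambda$ lies in all of them.
\end{proof}

\subsection{Perturbations of a Sphere}
From now on $n\ge2$. We use the variables
\[
w=w(z)=-\tfrac12(z_1^2+\dots+z_n^2),\qquad t=z_1,
\]
so that $g_{1+\lambda}=g_1e^{\lambda w}$. The quadrics $\{w=s\}$, $s\in S_m$, have no real
points. We attach them to a given hypersurface by a small change of its equation. The
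real points hardly move, but analytic continuation carries the interpolation conditions
from them to $S_m$.

Fix a radius $\rho>0$, and let $w_0=-\rho^2/2$ and $\Delta=\{t\in\C:|t|\le2\rho\}$. Call a
pair $(Q,\omega)$ \emph{admissible} if the following hold.
\begin{itemize}
\item $Q(w,t)=P(w)-tA(w)$, where $P,A$ are real polynomials, $P$ is monic and
$\deg A<\deg P$.
\item $\omega$ is holomorphic near $\Delta$ and real on $\Delta\cap\R$. For each
$t\in\Delta$, $\omega(t)$ is a simple root of $Q(\cdot,t)$ and $|\omega(t)-w_0|<\rho^2/4$.
\end{itemize}
Put
\[
X_\omega=\{x\in\R^n:\ |x_1|\le2\rho,\ w(x)=\omega(x_1)\}.
\]
On $X_\omega$ we have $Q=0$ and $\rho^2/2<|x|^2<3\rho^2/2$, and $x_1$ takes every value in
$(-\rho/2,\rho/2)$. The pair $(w-w_0,w_0)$ gives the sphere of radius $\rho$.

The roots of $Q(\cdot,t)$ lie inside a circle $|\zeta|=C(1+|t|)$ on which $|Q|\ge1$.
Integrating over it, define the entire functions
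\[
\Gamma(\tau,t)=\frac1{2\pi i}\oint\frac{e^{\tau\zeta}\,d\zeta}{Q(\zeta,t)},\qquad
R^Q_\lambda(w,t)=\frac1{2\pi i}\oint
\frac{Q(\zeta,t)-Q(w,t)}{(\zeta-w)\,Q(\zeta,t)}\,e^{\lambda\zeta}\,d\zeta .
\]
Hermite's interpolation formula reads
\begin{equation}\label{eq:div}
e^{\lambda w}=R^Q_\lambda+Q\Psi_\lambda,\qquad
\Psi_\lambda(w,t)=\int_0^\lambda e^{\tau w}\,\Gamma(\lambda-\tau,t)\,d\tau ,
\end{equation}
where $R^Q_\lambda$ is a polynomial in $w$ of degree less than $\deg P$. We have
\begin{equation}\label{eq:growth}
|\Gamma(\tau,t)|\le Ce^{C|t|},\qquad |R^Q_\lambda(w,t)|\le C(1+|w|)^{\deg P}e^{C|t|},
\end{equation}
locally uniformly in $\tau,\lambda\in\C$ and in the coefficients of $Q$.

Fix $b\ge0$. For entire $\Phi(w,t)$ and real $\lambda$ let
\[
\|\Phi\|_*^2=\pi^{-n}\int_{\C^n}|\Phi(w(z),z_1)|^2e^{-|z|^2+2b|z|},\qquad
\nu_Q(\lambda)=\inf_{p\in\C[w,t]}\|R^Q_\lambda+Qp\|_* .
\]
By \eqref{eq:growth} and dominated convergence, $R^Q_\lambda$ depends continuously on
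$(Q,\lambda)$ in this norm when $\deg P$ is fixed. So $\nu_Q(\lambda)$ is finite,
continuous in $\lambda$, and upper semicontinuous in $(Q,\lambda)$. On $X_\omega$ we have
$R^Q_\lambda+Qp=e^{\lambda w}$. Also $\|K_x\Phi\|\le\|\Phi\|_*$ for $|x|\le b$, and
$K_0=g_1$. Hence
\begin{equation}\label{eq:upper}
\|g_{1+\lambda}\|_{X_\omega}\le\nu_Q(\lambda),\qquad
\|K_x\|_{X_\omega}\le\nu_Q(0)\quad(|x|\le b).
\end{equation}

\begin{proposition}\label{pr:step}
Let $(Q,\omega)$ be admissible, let $(U,B)$ be a window, and let $\eps>0$. There is an
admissible pair $(\tilde Q,\tilde\omega)$ with $|\tilde\omega-\omega|<\eps$ on $\Delta$ and
\[
\nu_{\tilde Q}\le\nu_Q+\eps\ \text{ on }[0,1/\eps]\setminus U,\qquad
\|g_{1+\lambda}\|_{X_{\tilde\omega}}>1/\eps\ \text{ for }\lambda\in B .
\]
\end{proposition}

\begin{proof}
We keep the notation of Lemma \ref{le:peak}. Let $P_m(w)=\prod_{s\in S_m}(w-s)$, which is
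a real polynomial, and let $I_m$ be Lagrange interpolation in the variable $w$ at the
nodes $S_m$.

\emph{Step 1: $\nu_{QP_m}\le\nu_Q+\eps/2$ on $[0,1/\eps]\setminus U$ for large $m$.}
Suppose not. By the Hahn--Banach theorem there are, along a subsequence, points
$\lambda_m\to\lambda$ of this set and linear functionals $\ell_m$, of norm at most $1$ for
$\|\cdot\|_*$ and vanishing on $QP_m\C[w,t]$, such that
\begin{equation}\label{eq:contra}
|\ell_m(R^{QP_m}_{\lambda_m})|>\nu_Q(\lambda_m)+\eps/2 .
\end{equation}
For $k\ge0$, the function $v_{m,k}(\tau)=\ell_m(Qt^kI_m[e^{\tau w}])$ belongs to $\EE_m$.
Since $|w(z)|\le|z|^2/2$, the Taylor series of $Qt^ke^{\tau w}$ in $\tau$ converges in norm
for $|\tau|<1$. Also $\ell_m(Qt^kI_m[w^j])=\ell_m(Qt^kw^j)$ for every $j$. Thus
$v_{m,k}(\tau)=\ell_m(Qt^ke^{\tau w})$ for $|\tau|<1$, and
\begin{equation}\label{eq:vk}
|v_{m,k}|_r\le C\Big(\int_{\C^n}|z|^{2k}e^{-(1-r)|z|^2/2}\Big)^{1/2}\le C^{k+1}\sqrt{k!},
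\end{equation}
with constants independent of $m$ and $k$.

Write $\Gamma(\tau,t)=\sum_k\Gamma_k(\tau)t^k$. By \eqref{eq:growth} and Cauchy's estimates,
$|\Gamma_k|_{2/\eps}\le C^{k+1}/k!$. Uniqueness of the remainder in \eqref{eq:div} gives
$R^{QP_m}_{\lambda_m}=R^Q_{\lambda_m}+Q\,I_m\Psi_{\lambda_m}$. By Lemma \ref{le:peak}(1),
\[
|\ell_m(Q\,I_m\Psi_{\lambda_m})|
=\Big|\sum_k\int_0^{\lambda_m}v_{m,k}(\tau)\,\Gamma_k(\lambda_m-\tau)\,d\tau\Big|
\le\delta_m\sum_k\frac{C^{k+1}}{\sqrt{k!}}\longrightarrow0 .
\]
Next fix $k$. By \eqref{eq:vk} the $v_{m,k}$ form a normal family in $|\tau|<r$. By Lemma
\ref{le:peak}(1) with $\gamma=1$, their primitives tend to $0$ on $[0,r]$. So
$v_{m,k}\to0$ near the origin, and $\ell_m(Qt^kw^j)=v_{m,k}^{(j)}(0)\to0$. Hence
$\ell_m(Qp)\to0$ for every polynomial $p$, and
\[
\limsup_m|\ell_m(R^{QP_m}_{\lambda_m})|\le\|R^Q_\lambda+Qp\|_* .
\]
Taking the infimum over $p$ contradicts \eqref{eq:contra}.

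\emph{Step 2: the new pair.}
Fix $m$ so large that Step 1 applies, that $S_m$ lies outside $|w|\le\rho^2$, and that
$\min_B|u_m|>3(1-r)^{-2}/\eps$. For small real $\kappa\ne0$, the polynomials
\[
\tilde P=PP_m,\qquad\tilde A=AP_m+\kappa
\]
have no common zero. Let $\tilde Q=\tilde P-t\tilde A=QP_m-\kappa t$. For $t\in\Delta$,
$\omega(t)$ is a simple root of $QP_m$. If $\kappa$ is small, the implicit function theorem
therefore gives an admissible pair $(\tilde Q,\tilde\omega)$ with
$|\tilde\omega-\omega|<\eps$. By upper semicontinuity and compactness we may also assume
that $\nu_{\tilde Q}\le\nu_{QP_m}+\eps/2$ on $[0,1/\eps]$.

\emph{Step 3: the lower bound.}
Let $\lambda\in B$, and let $f\in\HH$ equal $g_{1+\lambda}$ on $X_{\tilde\omega}$. Averaging
over the orthogonal transformations of $(x_2,\dots,x_n)$ preserves this property and does
not increase $\|f\|$. So we may assume that $f=g_1\Phi(w,t)$ with $\Phi$ entire on $\C^2$.
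Then
\[
\Phi(\tilde\omega(t),t)=e^{\lambda\tilde\omega(t)},\qquad-\rho/2<t<\rho/2 .
\]
As $\tilde P$ and $\tilde A$ have no common zero, $t=(\tilde P/\tilde A)(\tilde\omega(t))$.
Thus $\Phi(w,\tilde P(w)/\tilde A(w))=e^{\lambda w}$ on an interval, and by the identity
theorem wherever $\tilde A(w)\ne0$. At $s\in S_m$ we have $\tilde P(s)=0$ and
$\tilde A(s)=\kappa$. Hence
\[
\Phi(s,0)=e^{\lambda s},\qquad s\in S_m .
\]
Write $\Phi(w,0)=\sum a_kw^k/k!$. Evaluating $f$ on the $z_2$-axis gives
$|\Phi(w,0)|\le\|f\|e^{|w|}$, so $|a_k|\le k!(e/k)^k\|f\|\le3(k+1)\|f\|$. Write
$u_m(\tau)=\sum_sc_se^{s\tau}=\sum_kd_k\tau^k$. Then $d_k=\sum_sc_ss^k/k!$ and
$|d_k|\le r^k$. Consequently
\[
|u_m(\lambda)|=\Big|\sum_sc_s\Phi(s,0)\Big|=\Big|\sum_ka_kd_k\Big|\le3(1-r)^{-2}\|f\| ,
\]
and $\|f\|>1/\eps$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:convex}}]
Let $J=(2,\infty)$ and $b=0$. Consider continuous functions $\omega$ on $\Delta$ that are
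holomorphic inside, real on $\Delta\cap\R$, and uniformly close to $w_0$. By Cauchy's
estimates and the implicit function theorem, $X_\omega$ is then a strictly convex
real-analytic radial graph over the sphere. It depends continuously on $\omega$ in the
$C^\infty$ topology.

Take the windows of Lemma \ref{le:cover} for $\Lambda=E-1$. Starting from the sphere, apply
Proposition \ref{pr:step} successively with $(U_j,B_j)$ and $\eps_j\le2^{-j}$, obtaining
pairs $(Q_j,\omega_j)$. By \eqref{eq:lsc} and the compactness of $B_j$, the inequality
\begin{equation}\label{eq:persist}
\|g_{1+\lambda}\|_{X_\omega}>j\qquad(\lambda\in B_j)
\end{equation}
holds for all $\omega$ in a uniform neighborhood of $\omega_j$. Choose the $\eps_j$
successively so small that $\omega=\lim\omega_j$ lies in all these neighborhoods and is as
close to $w_0$ as desired. Put $X=X_\omega$.

If $\lambda\in(1,\infty)\setminus\Lambda$, then \eqref{eq:persist} holds for infinitely many
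$j$, so $1+\lambda\notin M(X)$. If $\lambda\in\Lambda$, then
$\nu_{Q_j}(\lambda)\le\nu_{Q_{j-1}}(\lambda)+2^{-j}$ for all large $j$. By \eqref{eq:upper}
and \eqref{eq:lsc}, $1+\lambda\in M(X)$.

For $J=(-\infty,0)$, reverse the signs of $w(z)$ and $w_0$. Then
$g_1e^{\lambda w}=g_{1-\lambda}$, and the arguments of this subsection apply unchanged with
$\Lambda=1-E$.
\end{proof}

\subsection{Unbounded Sets}
To control the exponent $\mu=2$ as well, we now also count as windows the pairs
$U=(1-\eta,1+\eta)$, $B=\{1\}$, with $0<\eta<1$. They are handled by the bases
$\phi_{k,a}$ of \cite{Minh12}, with the center $a$ tending to infinity.

\begin{lemma}\label{le:finite}
For every window $(U,B)$ and all $\eps,b>0$, there is a finite set
$Y\subset\{x\in\R^n:|x|>b\}$ such that
\begin{enumerate}
\item $\|K_x\|_Y\le\eps$ for $|x|\le b$;
\item $\|g_{1+\lambda}\|_Y\le\eps$ for $\lambda\in[1,1/\eps]\setminus U$;
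\item $\|g_{1+\lambda}\|_Y>1/\eps$ for $\lambda\in B$.
\end{enumerate}
\end{lemma}

\begin{proof}
First let the window come from Lemma \ref{le:peak}. For $Q=w-w_0$, the polynomial
$e^{\lambda w_0}w/w_0$ has the form $R^Q_\lambda+Qp$. So $\nu_Q\le2\|w\|_*/\rho^2$ on
$[0,\infty)$. Choose $\rho>2b$ so that this is at most $\eps/2$, and apply Proposition
\ref{pr:step} with $\eps/2$. By \eqref{eq:upper}, $X_{\tilde\omega}$ has the three
properties. By \eqref{eq:dual} and the compactness of $B$, so does a finite subset.

Now let $B=\{1\}$. We work first on the line. Define $h_k$ by
\[
e^{y\zeta-\zeta^2/2-y^2/4}=\sum_kh_k(y)\,\zeta^k/\sqrt{k!}.
\]
These Hermite functions satisfy $|h_k|\le1$ on $\R$ \cite{Indritz}. By Wigner's theorem for
the Gaussian unitary ensemble \cite[Chapter 3]{AGZ}, the probability densities
$(2\pi N)^{-1/2}\sum_{k<N}h_k(y\sqrt N)^2$ converge weakly to the semicircle law on
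$[-2,2]$.

For $\lambda=e^\tau\ge1$, expand $g_{1+\lambda}=\sum_kc_k(\lambda)\phi_{k,a}$ pointwise.
Since
\[
e^{t^2/2}g_{1+\lambda}(a+t)=e^{-(1+\lambda)a^2/2}\,e^{-(1+\lambda)at-\lambda t^2/2},
\]
the generating function with $\zeta=-\sqrt\lambda\,t$ gives
\[
c_k(\lambda)^2=e^{k\tau-a^2\sinh\tau}\;h_k\big((1+\lambda)a/\sqrt\lambda\big)^2 .
\]
Fix $\theta>1$ such that $\theta\tau<\sinh\tau$ for $\tau\ge\log(1+\eta)$. By the semicircle
law we can choose $a=a_N\in[\sqrt{N/\theta},\sqrt N]$ such that
\[
\sum_{k<N}c_k(1)^2=\sum_{k<N}h_k(2a_N)^2\longrightarrow\infty .
\]
On the other hand, uniformly for $\lambda\ge1+\eta$,
\[
\sum_{k<N}c_k(\lambda)^2\le Ne^{N(\tau-\theta^{-1}\sinh\tau)}\longrightarrow0 .
\]

Fix a large $N$, and let $Y_0\subset\R$ consist of $N$ distinct points tending to $a$. The
divided differences of $e^{t^2/2}f(a+t)$ on $Y_0-a$ tend to its Taylor coefficients at $0$.
This holds uniformly for $f$ in the unit ball of $\HH$, and for $f=g_{1+\lambda}$ with
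$\lambda$ bounded. By \eqref{eq:dual}, $\|g_{1+\lambda}\|_{Y_0}^2\to\sum_{k<N}c_k(\lambda)^2$
locally uniformly in $\lambda$.

Finally let $Y=\{(y,d,0,\dots,0):y\in Y_0\}$ with $d>b$. Then
$\|K_x\|_Y\le e^{-(d-b)^2/2}$ for $|x|\le b$, and
$\|g_{1+\lambda}\|_Y=e^{-(1+\lambda)d^2/2}\|g_{1+\lambda}\|_{Y_0}$. Choose first $d$, then
$N$, and then $Y_0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:all}}]
Necessity was noted at the start of this section. Conversely, let $M$ be an $F_\sigma$ set
with $(0,2)\subset M\subset(0,\infty)$. Take the windows of Lemma \ref{le:cover} for
$\Lambda=(M-1)\cap(1,\infty)$. If $2\notin M$, add the windows with $B=\{1\}$ and
$\eta=\frac12,\frac13,\dots$. List them all as $(U_j,B_j)$. A point $\lambda\ge1$ lies in
finitely many $U_j$ if $1+\lambda\in M$, and in infinitely many $B_j$ otherwise.

Let $X_0=\{0\}$. Given the finite set $X_{j-1}$, take $b_j\ge j$ with
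$X_{j-1}\subset\{|x|\le b_j\}$. Let $Y_j$ be given by Lemma \ref{le:finite} for $(U_j,B_j)$,
$b_j$ and some $\eps_j\le2^{-j}$, and put $X_j=X_{j-1}\cup Y_j$. Let $f_1$ and $f_2$ be linear
combinations of the $K_x$ with $x\in X_{j-1}$ and $x\in Y_j$ respectively. Since $f_1$ ranges
over a fixed finite-dimensional space, we can choose $\eps_j$ so small that always
\[
|\langle f_1,f_2\rangle|\le\|f_1\|_{Y_j}\|f_2\|\le2^{-j}\|f_1\|\,\|f_2\| .
\]
Then $\|f_1+f_2\|^2\ge(1-2^{-j})(\|f_1\|^2+\|f_2\|^2)$, and \eqref{eq:dual} gives, for every
$g$,
\[
\|g\|_{X_j}^2\le(1-2^{-j})^{-1}\big(\|g\|_{X_{j-1}}^2+\|g\|_{Y_j}^2\big).
\]
The set $X=\bigcup_jX_j$ is a sequence tending to infinity, and
\[
\sup_j\|g_\mu\|_{Y_j}^2\le\|g_\mu\|_X^2\le C\Big(1+\sum_j\|g_\mu\|_{Y_j}^2\Big).
\]
For $\mu\ge2$, the right side is finite if $\mu\in M$, and the left side is infinite if
$\mu\notin M$. Since $(0,2)\subset M(X)\subset(0,\infty)$, we conclude that $M(X)=M$.
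\end{proof}

\begin{proof}[\textbf{Proof of Example \ref{ex}}]
On $X$ we have $g_4=x_1g_1$, and $x_1g_1\in\HH$. Suppose that $f\in\HH$ vanishes on $X$.
With $z'=(z_1,\dots,z_{n-1})$, write $f/g_1=\Phi_0(z',w)+z_n\Phi_1(z',w)$, where $\Phi_0$ and
$\Phi_1$ are entire. The set $X$ is symmetric under $x_n\mapsto-x_n$. So each function
$\Phi_i(e^{3w},z_2,\dots,z_{n-1},w)$ vanishes on an open set of real arguments, and hence
identically. For fixed $z'$ with $z_1\ne0$, the function $\Phi_i(z',\cdot)$ therefore
vanishes on an arithmetic progression with difference $2\pi i/3$. It has exponential type at
most $1$, and $2\pi/3<\pi$. By Carlson's theorem it is zero, so $f=0$.
\end{proof}

\end{document}
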